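\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{informal}{Informal theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\G}{\mathbf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\eps}{\varepsilon}

\title{Embedding a small random world: the sharp distortion--dimension trade-off in $\ell^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
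Recent transductive learning guarantees rest on embedding a snowflaked Erd\H{o}s--R\'enyi graph $\G(k,p)$ of diameter two into $\R^m$ with the $\ell^\infty$-norm. We determine the least possible $m$, up to a factor $1+o(1)$, for every snowflake exponent $\alpha$ and every fixed distortion $D$. For $D<2^\alpha$ it is $kp\log(k)/(2K_j)$, where $j$ is an explicit step function of $D$ and $K_j$ is the total area of two optimal staircases under the curve $e^{-a}+e^{-b}=1$. These constants increase strictly from $(\log 2)^2$ to $\pi^2/3$. The dimension therefore undergoes infinitely many phase transitions, which accumulate at $D=2^\alpha$, where it collapses to $\log_2 k$. This shows exactly how far the embedding step behind the learning guarantees can be improved, and that its planar case does not hold. As a by-product, the boxicity and the cubicity of $\G(k,p)$ are both asymptotic to $\frac{3}{2\pi^2}kp\log k$ in the same regime.
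\end{abstract}

\section{Introduction}

A metric embedding turns a graph into a point cloud, and the number of coordinates governs how useful that cloud is for statistics. Detering, Galimberti, Kratsios, Livieri and Neuman~\cite{source} use this principle to study transductive learning on a single graph. Their model example is the Erd\H{o}s--R\'enyi graph $\G(k,p)$ with $p=(C\log(k)/k)^{1/2}$ and $C>2$, which has diameter two with high probability. They take square roots of its distances, embed the result into $(\R^m,\|\cdot\|_\infty)$, and apply Wasserstein concentration in dimension $m$.

Their embedding lemma~\cite[Lemma B.1]{source} lists several trade-offs in terms of the doubling constant $\M$. It gives $m=k$ for an isometry, $m\approx4\M^{7.32}$ for distortion $21/20$, and $m=2$ for distortion just below $2$. We ask what the true trade-off is for these graphs, and we answer the question at every fixed distortion.

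\subsection{Contributions}

We prove a lower bound on the dimension of every embedding and give a construction that matches it, including the leading constant. The constant carries the information here, because below a critical distortion the order of magnitude does not depend on the distortion at all. The main new tool is a lower-tail inequality for pairs of mutually occurring events (Proposition~\ref{prop:mutual}).

\subsection{Main results}

The following statement specializes Theorems~\ref{thm:low} and~\ref{thm:high} to the setting of~\cite{source}.

\begin{informal}[Corollary~\ref{cor:doubling}]
Let $p=(C\log(k)/k)^{1/2}$ with $C>2$. With high probability, the least dimension in which the $1/2$-snowflake of $\G(k,p)$ embeds with distortion $D<\sqrt2$ is
\[
(1+o(1))\,\frac{\M\log\M}{K_j},\qquad j=\Big\lfloor\frac{(\sqrt2-1)D}{\sqrt2-D}\Big\rfloor,
\]
where $(\log2)^2=K_1<K_2<\cdots$ and $K_j\to\pi^2/3$. For $\sqrt2\le D<2\sqrt2$, it is $(1+o(1))\log_2k$.
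\end{informal}

Thus a distortion of $1.17$ saves nothing, to first order, over an isometry, whereas a distortion of $1.18$ saves half of the coordinates.

\paragraph{Coordinates as nested group tests}
Suppose a coordinate changes by at most $1$ along edges and places $y$ more than $1$ above $x$. Then $y$ has no neighbour among the vertices placed at or below $x$. The two ends of a coordinate therefore act as nested group tests, which certify non-adjacency. The distortion fixes the total number $j$ of nesting levels. A set of size $a/p$ fails to give a certificate with probability about $1-e^{-a}$, and adding up the logarithms of these probabilities produces the area of a staircase.

The difficulty in the lower bound is that the tests may be strongly correlated and may be chosen after the graph is seen. We overcome it by using that each non-edge can be certified from either endpoint, through different edges of the graph. The difficulty in the upper bound is that a vertex can benefit from only one end of each coordinate. A two-phase construction shows that this costs nothing to first order. Both arguments use $(kp)^2\ge k$, which is the diameter-two condition up to a logarithm.

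\subsection{Related works and frameworks}

\paragraph{Embeddings into $\ell^\infty$}
Snowflakes of doubling spaces embed almost isometrically in a dimension polynomial in $\M$, by Har-Peled and Mendel~\cite{HM} and Neiman~\cite{Neiman}. Worst-case lower bounds for finite metrics are due to Ball~\cite{Ball}, R\"odl and Ruci\'nski~\cite{RR}, and Matou\v{s}ek~\cite{Mat}. The link between isometric embeddings and coverings by complete bipartite graphs, which is the case $j=1$ of our reduction, comes from~\cite{Ball,RR}. For random graphs as obstructions at large distortion, see Altschuler and Tikhomirov~\cite{AT}.

\paragraph{Boxicity and order dimension}
The closest earlier results concern these two parameters. Erd\H{o}s, Kierstead and Trotter~\cite{EKT} proved a lower bound of order $kp\log(kp)$ for the dimension of sparse random bipartite orders. Order dimension is tied to boxicity~\cite{ABC}, and direct lower bounds for the boxicity of random graphs appear in~\cite{ACS}. Upper bounds of order $kp\log k$ come from random coverings~\cite{Alon,CFS}. The order of magnitude in Theorem~\ref{thm:low} can be deduced from these works. To our knowledge, the leading constants, the phase transitions, and the asymptotic value of the boxicity are new.

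\paragraph{Tools from group testing}
The constant $(\log2)^2$ is familiar from Bloom filters~\cite{Bloom} and group testing. We borrow two ideas from that literature: bounding the probability that an item is hidden by a correlation inequality~\cite{MT,CGHL}, and placing every item in the same number of tests~\cite{JAS}. Ordered tests are studied in~\cite{MKB}. We also use the entropy method for read-$r$ families~\cite{GLSS}. Applied directly, these tools give $\log(kp)$ in place of $\log k$ in the lower bound. That is only half of the truth in the regime of~\cite{source}.

\subsection{Organization}

Section~\ref{s:prelim} fixes notation, and Section~\ref{s:main} states the theorems and their applications. Section~\ref{s:tools} presents three technical tools, and Sections~\ref{s:low} and~\ref{s:high} prove the theorems. The appendices contain the proofs of the corollaries, of four auxiliary lemmas, and of the tools.

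\section{Preliminaries}\label{s:prelim}

We write $[k]=\{1,\dots,k\}$ and denote the cardinality of $A$ by $\#A$. Logarithms are natural unless a base is shown. Asymptotic notation refers to $k\to\infty$, and \emph{with high probability} means with probability $1-o(1)$.

\paragraph{Graphs}
For a simple graph $G$ on $[k]$, let $d_G$ be the shortest-path metric and $\Gamma(v)$ the set of neighbours of $v$. A \emph{non-edge} is a pair of distinct non-adjacent vertices. A \emph{hole} is a pair $(A,B)$ of disjoint vertex sets with no edge between them. It \emph{covers} the non-edges with one end in $A$ and the other in $B$.

\paragraph{Metric spaces}
For $\alpha\in(0,1]$, the $\alpha$-snowflake of $G$ is $([k],d_G^\alpha)$. For $D\ge1$, let $\dim_{\alpha,D}(G)$ be the least $m$ for which some $F:[k]\to\R^m$ satisfies
\begin{equation}\label{eq:embed}
D^{-1}d_G(x,y)^\alpha\le\|F(x)-F(y)\|_\infty\le d_G(x,y)^\alpha\qquad\text{for all }x,y.
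\end{equation}
The doubling constant $\M$ of $G$ is the least number such that every closed ball of $d_G$ is covered by $\M$ closed balls of half its radius.

\paragraph{Staircases}
Let $\phi(a)=-\log(1-e^{-a})$ for $a>0$. Its graph is the curve $e^{-a}+e^{-b}=1$, also known as the limit shape of integer partitions~\cite{Vershik}. A \emph{staircase with $i$ steps} is a sequence $\mathbf a=(a_1,\dots,a_i)$ with $0=a_0<a_1<\dots<a_i$. Its \emph{area}
\[
S(\mathbf a)=\sum_{l=1}^i(a_l-a_{l-1})\,\phi(a_l)
\]
is the area of the union of the rectangles $[0,a_l]\times[0,\phi(a_l)]$. Let $\kappa_i$ be the supremum of $S$ over staircases with at most $i$ steps, so that $\kappa_0=0$, and put
\[
K_j=\kappa_{\lceil j/2\rceil}+\kappa_{\lfloor j/2\rfloor}.
\]
By Lemma~\ref{lem:stair}, $K_1=(\log2)^2$ and $K_j$ increases strictly to $\pi^2/3$.

\paragraph{Read-$r$ families}
A family of events in a finite product probability space is \emph{read-$r$} if each event is determined by a set of coordinates and no coordinate lies in more than $r$ of these sets.

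\section{Setup and main results}\label{s:main}

\subsection{Random graph setup}

From now on $\G=\G(k,p)$, where $p=p(k)$ satisfies the following standing assumption.

\begin{assumption}\label{ass}
For some constant $C>2$, we have $(C\log(k)/k)^{1/2}\le p\le(\log k)^{-4}$.
\end{assumption}

With high probability $\G$ has diameter two, so the nonzero distances in its $\alpha$-snowflake are $1$ and $2^\alpha$. For $1\le D<2^\alpha$, define
\[
j(\alpha,D)=\Big\lfloor\frac{(2^\alpha-1)D}{2^\alpha-D}\Big\rfloor\ge1 .
\]

\subsection{The dimension below the critical distortion}

\begin{theorem}\label{thm:low}
Fix $\eps\in(0,1)$. With high probability, simultaneously for all $\alpha\in(0,1]$ and $D\in[1,2^\alpha)$,
\[
(1-\eps)\,\frac{kp\log k}{2K_{j(\alpha,D)}}\le\dim_{\alpha,D}(\G)\le(1+\eps)\,\frac{kp\log k}{2K_{j(\alpha,D)}}.
\]
\end{theorem}

\noindent\textit{Proof.} See Section~\ref{s:low}.
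\medskip

The leading constant jumps exactly at the distortions $j2^\alpha/(j+2^\alpha-1)$, $j\ge2$. Table~\ref{tab} lists the first values.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccc@{}}
\toprule
$j$&1&2&3&4&$\to\infty$\\
\midrule
smallest $D$ with $j(1/2,D)=j$&1&1.172&1.243&1.282&$\sqrt2$\\
$1/(2K_j)$&1.04&0.52&0.41&0.34&$3/(2\pi^2)$\\
\bottomrule
\end{tabular}
\caption{Rounded values for $\alpha=1/2$. Columns 3 and 4 use the numerical value $\kappa_2\approx0.73$.}\label{tab}
\end{table}

\paragraph{Application: boxicity and cubicity.}
The \emph{boxicity} $\operatorname{box}(G)$ is the least $m$ such that $G$ is the intersection graph of closed axis-parallel boxes in $\R^m$. The \emph{cubicity} $\operatorname{cub}(G)$ is defined in the same way with unit cubes.

\begin{corollary}\label{cor:box}
With high probability, $\operatorname{box}(\G)$ and $\operatorname{cub}(\G)$ both equal $\big(\frac{3}{2\pi^2}+o(1)\big)kp\log k$.
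\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{a:box}.

\subsection{The dimension from the critical distortion onwards}

The remaining range is much simpler, and we include it to complete the picture.

\begin{theorem}\label{thm:high}
Fix $\alpha\in(0,1]$ and $D\ge2^\alpha$. With high probability,
\[
\dim_{\alpha,D}(\G)=(1+o(1))\,\frac{\log k}{\log(\lfloor2^{-\alpha}D\rfloor+1)}.
\]
\end{theorem}

\noindent\textit{Proof.} See Section~\ref{s:high}.

\paragraph{Application: the optimal dependence on the doubling constant.}

\begin{corollary}\label{cor:doubling}
\leavevmode
\begin{enumerate}
\item[(i)] Let $p=(C\log(k)/k)^{1/2}$ with $C>2$, and let $\M$ be the doubling constant of $\G$. With high probability,
\[
\dim_{1/2,D}(\G)=(1+o(1))\times
\begin{cases}
\M\log(\M)/K_{j(1/2,D)}&\text{if }1\le D<\sqrt2,\\
\log_2k&\text{if }\sqrt2\le D<2\sqrt2.
\end{cases}
\]
\item[(ii)] Every graph $G$ with at least two vertices, diameter at most two and doubling constant $\M$ satisfies $\dim_{\alpha,1}(G)=O(\M\log\M)$, with an absolute implied constant.
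\end{enumerate}
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{a:doubling}.
\medskip

For the diameter-two graphs admitted in~\cite{source}, the dimension $\M^{7.32}$ can therefore be lowered to order $\M\log\M$. No smaller order is possible at any distortion below $\sqrt2$.

\begin{remark}
Part (i) contradicts the planar embedding of distortion below $2$ asserted in~\cite[Lemma B.1]{source}. That assertion applies the bound $\eta^{-O(\log\M)}$ of~\cite{HM}, which concerns distortion $1+\eta$ for small $\eta$, with $\eta$ close to $1$.

The rate $\log_2(N)/N^{1/2}$ for $N$ labelled nodes in~\cite[Theorem 3.1]{source} is derived from that embedding, and it fails as well. Take uniform sampling, the zero target and the absolute loss. The hypothesis that always outputs the indicator of the unsampled vertices is $1$-Lipschitz. Its empirical risk is $0$ and its true risk is at least $1-N/k$, which equals $1/2$ when $k=2N$.
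\end{remark}

\section{Main technical tools}\label{s:tools}

\subsection{Tools for the lower bound in Theorem~\ref{thm:low}}

Put $h=\lceil3\log(k)/p\rceil$, and call a vertex set \emph{small} if it has fewer than $h$ elements.

\begin{definition}
A \emph{chain of length $i$} is a sequence $A_1\subseteq\dots\subseteq A_i$ of small sets. Its \emph{capacity} is $\kappa_i$. A \emph{design} is a finite list of chains, and its capacity is the sum of theirs. A design \emph{resolves} a non-edge if one of its sets contains one end of the non-edge and no neighbour of the other end.
\end{definition}

\begin{proposition}\label{prop:design}
Fix $\eps\in(0,1)$. With high probability, every design that resolves all non-edges of $\G$ has capacity greater than $\frac{1-\eps}{2}\,kp\log k$.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{a:design}.
\medskip

The proof is a union bound over $\exp(O(k\log^3k))$ designs, so it needs a very small probability for each one. The next inequality provides it.

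\begin{proposition}[Mutual occurrence]\label{prop:mutual}
Let $\mu$ be a product probability measure on a finite product space, and let $X,Y$ be disjoint index sets of size $n$, a multiple of $8$. Let $(E_v)_{v\in X\cup Y}$ be a read-$r$ family with $\mu(E_v)\ge q>0$ for all $v$. Let $\mathcal F\subset X\times Y$ contain at most $n/8$ pairs with any given second entry. Let $(S_v)_{v\in X\cup Y}$ be independent samples from $\mu$. If
\[
1\le H\le\tfrac1{256}\min\{qn/r,\;q^2n\},
\]
then
\[
\PP\big(\text{no }(x,y)\in(X\times Y)\setminus\mathcal F\text{ has both }S_x\in E_y\text{ and }S_y\in E_x\big)\le2e^{-Hn/2}.
\]
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{a:mutual}.
\medskip

Treating the $n^2$ joint events as a single read-$r$ family would give an exponent of order $q^2n^2/r$. The proposition improves this by the factor $\min\{1/q,r\}$.

\subsection{Tool for the upper bound in Theorem~\ref{thm:low}}

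\begin{proposition}\label{prop:construct}
Fix an integer $j\ge1$ and $\eps\in(0,1)$. With high probability, for every $\gamma\in(0,1/j]$ there is a map $F:[k]\to[0,1+j\gamma]^m$ with
\[
m\le(1+\eps)^3\,\frac{kp\log k}{2K_j}
\]
such that $\|F(x)-F(y)\|_\infty\le1$ on all edges of $\G$, and $\|F(x)-F(y)\|_\infty\ge1+\gamma$ on all but at most $k$ non-edges.
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{a:construct}.

\section{Proof of Theorem~\ref{thm:low}}\label{s:low}

We work on the event that the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:clean} and of Proposition~\ref{prop:design} hold. Write $s=2^\alpha\le2$ and $\gamma=s/D-1>0$. Then $j=j(\alpha,D)=\lfloor(s-1)/\gamma\rfloor$, and~\eqref{eq:embed} requires non-edges to be separated by at least $1+\gamma$.

\paragraph{Lower bound.}
Let $F:[k]\to\R^m$ satisfy~\eqref{eq:embed}. Let $f$ be one of its coordinates, translated so that $\min f=0$. Then $\max f\le s$. For $i\in[j]$, set
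\[
A_i=\{v:f(v)<i\gamma\},\qquad B_i=\{v:f(v)\ge1+i\gamma\}.
\]
Since $f$ changes by at most $1$ along edges, each $(A_i,B_i)$ is a hole. By Lemma~\ref{lem:graph}(iv), one of its sides is small. Let $j_1$ be the number of indices $i$ for which $A_i$ is small. Then
\[
A_1\subseteq\dots\subseteq A_{j_1}\qquad\text{and}\qquad B_j\subseteq\dots\subseteq B_{j_1+1}
\]
are chains. Their total capacity is $\kappa_{j_1}+\kappa_{j-j_1}\le K_j$, by Lemma~\ref{lem:stair}.

Suppose that $f(y)-f(x)\ge1+\gamma$, and let $i=\lfloor f(x)/\gamma\rfloor+1$. Then $1+i\gamma\le f(y)\le s$, so $i\le j$, $x\in A_i$ and $y\in B_i$. One of these two sets belongs to our chains, and it resolves $\{x,y\}$.

Every non-edge is separated in this way by some coordinate. The $2m$ chains thus form a design of capacity at most $mK_j$ that resolves all non-edges. Proposition~\ref{prop:design} gives $mK_j>\frac{1-\eps}2kp\log k$.

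\paragraph{Upper bound.}
Choose $j_0$ with $(1+\eps)K_{j_0}\ge\pi^2/3$, and assume also the conclusion of Proposition~\ref{prop:construct} for each of $1,\dots,j_0$. Apply it with $j'=\min\{j,j_0\}$. This is allowed because $j'\gamma\le s-1\le1$. We obtain at most $(1+\eps)^4kp\log(k)/(2K_j)$ coordinates with values in $[0,s]$.

By Lemma~\ref{lem:clean}, the non-edges not yet separated by $1+\gamma$ are covered by $O(kp)$ holes. For each such hole $(A,B)$, add the coordinate
\begin{equation}\label{eq:hole}
f=0\text{ on }A,\qquad f=s\text{ on }B,\qquad f=1\text{ elsewhere}.
\end{equation}
Finally, add $\lceil\log_2k\rceil$ coordinates that assign distinct binary strings to the vertices.

All coordinates take values in $[0,s]$ and change by at most $1$ along edges. Edges are separated by $1$ and non-edges by at least $s/D$, so~\eqref{eq:embed} holds. The number of added coordinates is $o(kp\log k)$. Since $\eps$ is arbitrary, the theorem follows.\qed

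\section{Proof of Theorem~\ref{thm:high}}\label{s:high}

Assume the conclusions of Lemma~\ref{lem:graph}. Let $s=2^\alpha$ and $b=\lfloor D/s\rfloor+1$, so that $1/b<s/D\le1/(b-1)$. Any injection of $[k]$ into the grid $\{0,\frac1{b-1},\dots,1\}^m$ satisfies~\eqref{eq:embed}. Hence $m=\lceil\log_bk\rceil$ suffices.

Conversely, let $F$ satisfy~\eqref{eq:embed} with $m\le\lceil\log_bk\rceil$. In each coordinate, sort the vertices and discard the first $h$ and the last $h$. An edge joins these two groups, so the values between them lie in an interval of length $1$. At least $k-2hm=(1-o(1))k$ vertices are never discarded, and their images lie in a unit cube.

Divide this cube into $b^m$ cubes of side $1/b<s/D$. The vertices mapped into any one of them form a clique. By Lemma~\ref{lem:graph}(vi), $3b^m\log k\ge(1-o(1))k$, which gives the lower bound.\qed

\appendix

\section{Proofs of secondary results}

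\subsection{Proof of Corollary~\ref{cor:box}}\label{a:box}

If $F$ satisfies~\eqref{eq:embed} with $D<2^\alpha$, then the unit cubes centred at the points $F(v)$ have intersection graph $\G$. Letting $D\uparrow2^\alpha$ in Theorem~\ref{thm:low} gives the upper bound for the cubicity, and hence for the boxicity.

Now take a representation by boxes in $\R^m$, and let $(I_v)$ be their projections onto one axis. For $t\in\R$, the sets
\[
A^t=\{v:I_v\subset(-\infty,t)\},\qquad B^t=\{v:I_v\subset(t,\infty)\}
\]
form a hole, so one of them is small. The distinct small sets $A^t$ form a chain, and so do the distinct small sets $B^t$. These two chains have total capacity at most $\pi^2/3$, and they resolve every pair whose projections are disjoint. Proposition~\ref{prop:design} gives $m\pi^2/3\ge(\frac12-o(1))kp\log k$.\qed

\subsection{Proof of Corollary~\ref{cor:doubling}}\label{a:doubling}

Let $G$ have diameter at most two and maximum degree $\Delta\ge1$. For radii in $[1,2)$, a ball is a closed neighbourhood and balls of half the radius are singletons. For larger radii, the unit balls centred in any closed neighbourhood cover the whole graph. Hence $\M=\Delta+1$; the upper bound is also~\cite[Lemma D.1]{source}.

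In part (i) we therefore have $\M=(1+o(1))kp$ and $\log k=(2+o(1))\log\M$. The claim follows from Theorems~\ref{thm:low} and~\ref{thm:high}.

Part (ii) is the random covering argument of Alon~\cite{Alon}. Put each vertex in $A$ independently with probability $1/(\M+1)$, and let $B$ consist of the vertices whose closed neighbourhood misses $A$. The hole $(A,B)$ covers a given non-edge with probability at least $1/(e(\M+1))$. So some $\lceil2e(\M+1)\log k\rceil$ holes cover all non-edges. The coordinates~\eqref{eq:hole} and $\lceil\log_2k\rceil$ binary coordinates give an isometry. It remains to note that $k\le1+\Delta^2\le\M^2$.\qed

\section{Supporting auxiliary results}

\subsection{The staircase constants}

\begin{lemma}\label{lem:stair}
We have $\kappa_1=(\log2)^2$, and $\kappa_i$ increases strictly to $\pi^2/6$. Moreover, $\kappa_{i}+\kappa_{j-i}\le K_j$ for $0\le i\le j$.
\end{lemma}

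\begin{proof}
With $u=e^{-a}$, we have $a\phi(a)=\log(u)\log(1-u)$, which is symmetric about $u=1/2$. Its derivative in $u$ has the sign of $(1-u)\log(1-u)-u\log u$. This expression vanishes at $0$ and $1/2$ and is strictly concave between them, so it is positive there. Hence $\kappa_1=(\log2)^2$.

Staircase areas are lower Riemann sums for $\int_0^\infty\phi=\sum_{n\ge1}n^{-2}=\pi^2/6$, which gives the limit. Since $a\phi(a)\to0$ at $0$ and at $\infty$, the area of a union of $i$ rectangles extends continuously to $[0,\infty]^i$. So $\kappa_i$ is attained. A rectangle with a new corner on the curve adds positive area, and therefore $\kappa_{i+1}>\kappa_i$.

Given two staircases with at most $j$ steps in total, sort all their rectangles by width and deal them alternately to two new staircases. The rectangles containing a given point are consecutive in this order. A point in both old unions thus lies in both new unions, and a point in one old union lies in at least one new union. The total area does not decrease, and it is now at most $K_j$.
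\end{proof}

\subsection{Typical properties of the random graph}

Let $e(X,Y)$ count the ordered pairs $(x,y)\in X\times Y$ that are adjacent in $\G$.

\begin{lemma}\label{lem:graph}
Fix an integer $L\ge1$. With high probability:
\begin{enumerate}
\item[(i)] $\G$ has diameter two;
\item[(ii)] every vertex has $(1+o(1))kp/L$ neighbours in each residue class modulo $L$;
\item[(iii)] any two distinct vertices have at most $6kp^2$ common neighbours;
\item[(iv)] every hole has a small side;
\item[(v)] $e(X,Y)\le12\big(p\,\#X\,\#Y+(\#X+\#Y)\log k\big)$ for all $X,Y\subset[k]$;
\item[(vi)] every clique has at most $3\log k$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Some pair lacks a common neighbour with probability at most $k^2(1-p^2)^{k-2}=o(1)$, and (vi) excludes the complete graph. This gives (i). Part (ii) follows from Chernoff's bound.

A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. This gives (iii), because $kp^2\ge2\log k$. It also shows that (v) fails for given nonempty $X,Y$ with probability at most $k^{-4(\#X+\#Y)}$, since $e(X,Y)$ counts each edge at most twice. These probabilities sum to $o(1)$.

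Part (iv) fails with probability at most $k^{2h}e^{-ph^2}\le k^{-h}$. Part (vi) fails with probability at most $k^tp^{t(t-1)/2}=o(1)$, where $t=\lceil3\log k\rceil$.
\end{proof}

\begin{lemma}\label{lem:clean}
With high probability, every set of at most $k$ non-edges of $\G$ is covered by $O(kp)$ holes.
\end{lemma}

\begin{proof}
At most $2kp$ vertices lie in more than $1/p$ of the given pairs. For each of them, use the hole formed by the vertex and its non-neighbours.

Say that two of the remaining pairs \emph{conflict} if they share a vertex or are joined by an edge of $\G$. Consider any $\ell$ of these pairs. Let $g(v)\le1/p$ count those containing $v$, and put $V_a=\{v:g(v)\ge a\}$, so that $\sum_{a\ge1}\#V_a=2\ell$. By Lemma~\ref{lem:graph}(v), the number of conflicts among them is at most
\[
\sum_vg(v)^2+\sum_{1\le a,b\le1/p}e(V_a,V_b)\le\frac{2\ell}{p}+48p\ell^2+\frac{48\,\ell\log k}{p}=O(\ell kp).
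\]
Here we used $\ell\le k$ and $\log k\le kp^2$. Every subgraph of the conflict graph thus has a vertex of degree $O(kp)$, so the conflict graph has a proper colouring with $O(kp)$ colours. In each colour class, orient the pairs arbitrarily. The tails and the heads then form a hole.
\end{proof}

\subsection{An entropy bound for read-$r$ families}

The following lemma uses the method of~\cite{GLSS}.

\begin{lemma}\label{lem:read}
Let $E_1,\dots,E_n$ be a read-$r$ family for a product measure $\mu$.
\begin{enumerate}
\item[(i)] If $\mu(E_i)\ge q$ for all $i$ and $\mu(\Omega)\ge e^{-H}$, then $\mu(E_i\mid\Omega)<q/2$ for at most $8rH/q$ indices $i$.
\item[(ii)] If $\mu(E_i)\ge q$ for all $i$, then fewer than $qn/4$ of the events occur with probability at most $e^{-qn/(16r)}$.
\item[(iii)] If $\mu(E_i)\le\theta$ for all $i$ and $\zeta>0$, then at least $(\theta+\zeta)n$ of the events occur with probability at most $e^{-2\zeta^2n/r}$.
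\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu(\Omega)>0$ and $\nu=\mu(\cdot\mid\Omega)$, so that the relative entropy is $\mathrm{KL}(\nu\|\mu)=-\log\mu(\Omega)$. Order the coordinates. The chain rule gives $\mathrm{KL}(\nu\|\mu)=\sum_z\delta_z$, where $\delta_z\ge0$ is the expected relative entropy of coordinate $z$ given the earlier ones. By convexity, conditioning on fewer coordinates can only decrease this term. The marginals on a coordinate set $I$ therefore have relative entropy at most $\sum_{z\in I}\delta_z$. By data processing,
\begin{equation}\label{eq:shearer}
\sum_{i=1}^n\mathrm{kl}\big(\nu(E_i),\mu(E_i)\big)\le-r\log\mu(\Omega),
\end{equation}
where $\mathrm{kl}$ is the binary relative entropy.

For $a\le b/2$ we have $\mathrm{kl}(a,b)\ge(b-a)^2/(2b)\ge b/8$, which proves (i). For (ii) and (iii), let $\Omega$ be the event in question. In (ii), at least $n/2$ indices have $\nu(E_i)<q/2$, and (i) applies. In (iii), Pinsker's inequality and Cauchy--Schwarz bound the left side of~\eqref{eq:shearer} from below by $2\zeta^2n$.
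\end{proof}

\section{Proofs of main technical tools}

\subsection{Proof of Proposition~\ref{prop:mutual}}\label{a:mutual}

We reveal the samples $S_x$, $x\in X$, one at a time in an adaptive order. At each stage, define for $y\in Y$
\[
\Omega_y=\bigcap\big\{E_x^c:\ S_x\text{ has been revealed},\ (x,y)\notin\mathcal F,\ S_x\in E_y\big\},\qquad H_y=-\log\mu(\Omega_y).
\]
The numbers $H_y\in[0,\infty]$ start at $0$ and never decrease. On the event in the proposition, $S_y\in\Omega_y$ for every $y$.

Call $y$ \emph{active} if $H_y\le H$. We perform at most $n/2$ steps, and we stop early if fewer than $n/2$ indices are active before a step. The samples $S_y$ are independent of each other and of everything revealed. So, given an early stop, the event has probability at most $\prod_y\mu(\Omega_y)\le e^{-Hn/2}$.

We now describe one step. Say that an unrevealed $x$ is \emph{useful} for an active $y$ if $(x,y)\notin\mathcal F$ and $\mu(E_x\mid\Omega_y)\ge q/2$. By Lemma~\ref{lem:read}(i), at most $n/8+8rH/q\le n/4$ unrevealed indices fail to be useful for a given active $y$. At least $n/2$ indices are unrevealed. By averaging, one of them is useful for at least half of the active indices, and hence for a set $Y'$ of at least $n/4$ of them. Choose such an $x$ and reveal $S_x$.

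The step \emph{succeeds} if $S_x\in E_y$ for at least $qn/16$ indices $y\in Y'$. By Lemma~\ref{lem:read}(ii), its conditional probability of failure is at most $e^{-qn/(64r)}\le e^{-4H}$.

Consider the potential $\sum_y\min\{H_y,2H\}$, which is at most $2Hn$. If $y\in Y'$ and $S_x\in E_y$, then $\mu(\Omega_y)$ is multiplied by at most $1-q/2$. The term of $y$ in the potential therefore grows by at least $q/2$. A successful step thus raises the potential by at least $q^2n/32$, and at most $64H/q^2\le n/4$ steps can succeed.

If there is no early stop, then at least $n/4$ of the $n/2$ steps fail. This has probability at most $2^{n/2}e^{-Hn}\le e^{-Hn/2}$. Adding the two bounds proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:design}}\label{a:design}

\paragraph{Step 1: counting designs.}
Consider designs of capacity at most $\frac{1-\eps}2kp\log k$. We may remove empty sets, repeated sets within a chain, and empty chains. Each remaining chain has capacity at least $(\log2)^2$, so there are at most $2kp\log k$ chains.

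A chain is described by listing its fewer than $h$ vertices in order and marking where each set ends. The number of designs is thus at most
\begin{equation}\label{eq:count}
(2k+1)^{2hkp\log k}=\exp\big(O(k\log^3k)\big).
\end{equation}
Fix one of them. The choices in Steps 2 and 3 depend on this design only.

\paragraph{Step 2: finding weakly tested vertices.}
At most $2hkp\log(k)/\log^3k=O(k/\log k)$ vertices appear in more than $\log^3k$ chains. Let $V'$ be the set of the other vertices, and intersect every set of the design with $V'$. For $v\in V'$, let $\mathcal A(v)$ list the smallest of these trimmed sets containing $v$, one from each chain in which $v$ appears. Put
\[
p'=(1-\eps/2)p,\qquad w(v)=\sum_{A\in\mathcal A(v)}\phi(p'\,\#A).
\]
Suppose the distinct nonempty trimmed sets of a chain have sizes $n_1<\dots<n_i$. The chain then contributes $S(p'n_1,\dots,p'n_i)/p'\le\kappa_i/p'$ to $\sum_vw(v)$. Consequently,
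\[
\sum_{v\in V'}w(v)\le\frac{1-\eps}{1-\eps/2}\cdot\frac{k\log k}2\le(1-\eps/2)\,\frac{k\log k}2 .
\]
By Markov's inequality, at most $(1-\eps/4)k$ vertices have $w(v)>(\frac12-\frac\eps8)\log k$.

For each chain, fewer than $\log^2k$ vertices lie in a trimmed set of size less than $\log^2k$. Over all chains this concerns at most $2kp\log^3k=O(k/\log k)$ vertices. For large $k$ there is therefore a set $U\subset V'$ with $\#U\ge\eps k/5$ such that every $v\in U$ satisfies
\[
w(v)\le\big(\tfrac12-\tfrac\eps8\big)\log k\qquad\text{and}\qquad\#A\ge\log^2k\ \text{ for all }A\in\mathcal A(v).
\]

\paragraph{Step 3: separating the sources of randomness.}
Select each vertex of $U$ independently with probability $\eps/4$. The design has $O(k\log^2k)$ sets. By Hoeffding's inequality, some outcome selects at least $\eps^2k/25$ vertices, and at most an $\eps/2$ fraction of every trimmed set of size at least $\log^2k$.

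Among the selected vertices, fix disjoint sets $X,Y$ of size $n=8\lfloor\eps^2k/400\rfloor$, and put $Z=V'\setminus(X\cup Y)$. Let $\mu$ be the law of the random subset of $Z$ that contains each element independently with probability $p$. For $v\in X\cup Y$, define
\[
E_v=\{T\subset Z:\ T\cap A\ne\emptyset\text{ for all }A\in\mathcal A(v)\}.
\]
By Harris's inequality~\cite{Harris}, increasing events are positively correlated under a product measure. Hence
\[
\mu(E_v)\ge\prod_{A\in\mathcal A(v)}\big(1-(1-p)^{\#(A\cap Z)}\big)\ge e^{-w(v)}\ge q:=k^{-1/2+\eps/8}.
\]
An element $z\in Z$ affects $E_v$ only if $z$ and $v$ appear in a common chain. The family is thus read-$r$ with $r=h\log^3k$. Since $kp\ge k^{1/2}$,
\[
qn/r\ge k^{\eps/8-o(1)}\qquad\text{and}\qquad q^2n\ge k^{\eps/4-o(1)}.
\]

\paragraph{Step 4: finding an unresolved non-edge.}
Condition on the set $\mathcal F$ of edges of $\G$ between $X$ and $Y$. If the maximum degree of $\G$ is at most $2kp$, which is less than $n/8$, then $\mathcal F$ meets the hypothesis of Proposition~\ref{prop:mutual}. The sets $S_v=\Gamma(v)\cap Z$, $v\in X\cup Y$, are independent samples from $\mu$ and are independent of $\mathcal F$.

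Suppose that $(x,y)\notin\mathcal F$, $S_x\in E_y$ and $S_y\in E_x$. Every set of the original design that contains $x$ includes a member of $\mathcal A(x)$, and hence a neighbour of $y$. The same holds with $x$ and $y$ exchanged. So $\{x,y\}$ is an unresolved non-edge.

Apply Proposition~\ref{prop:mutual} with $H=k^{\eps/10}$. The probability that $\G$ has maximum degree at most $2kp$ and our design resolves all its non-edges is at most $2\exp(-k^{\eps/10}n/2)$. The product of this bound with~\eqref{eq:count} tends to $0$. The degree condition holds with high probability, so the proof is complete.\qed

\subsection{Proof of Proposition~\ref{prop:construct}}\label{a:construct}

\paragraph{Step 1: parameters.}
Choose staircases $\mathbf a,\mathbf b$ with rational entries and with $j_1$ and $j_2$ steps, such that
\[
j_1+j_2\le j,\qquad S(\mathbf a)\ge S(\mathbf b),\qquad S(\mathbf a)+S(\mathbf b)\ge K_j/(1+\eps).
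\]
We allow $j_2=0$. Write $a_i=\beta l_i$ and $b_i=\beta l_i'$, with $\beta>0$ and positive integers $l_i,l_i'\le L$. Put $l_0=l_0'=0$. Implied constants below may depend on these fixed parameters.

Fix a graph satisfying Lemma~\ref{lem:graph} for this $L$. All further probabilities refer to the construction. Let $W=\lceil kp/(L\beta)\rceil$, and let $T$ be the least multiple of $L$ for which
\[
w_1=\frac{T\,S(\mathbf a)}{L\beta}\quad\text{and}\quad w_2=\frac{T\,S(\mathbf b)}{L\beta}\qquad\text{satisfy}\qquad2(w_1+w_2)\ge(1+\eps)\log k.
\]
Then $T=O(\log k)$ and $e^{-2w_1}\le k^{-(1+\eps)/2}$. The coordinates are indexed by pairs $(t,c)$ of a \emph{round} $t\in[T]$ and a \emph{bin} $c\in[W]$. Their number $m=TW$ obeys the stated bound for large $k$.

In round $t$, vertex $v$ has the \emph{slot} $\sigma_t(v)\in[L]$ congruent to $v+t$ modulo $L$. Set $\pi(\sigma)=e^{-a_i}$ if $l_{i-1}<\sigma\le l_i$, and $\pi(\sigma)=0$ if $\sigma>l_{j_1}$. Define $\pi'$ in the same way from $\mathbf b$. Every vertex visits every slot $T/L$ times, so
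\begin{equation}\label{eq:product}
\prod_{t=1}^T\big(1-\pi(\sigma_t(v))\big)=e^{-w_1},\qquad\prod_{t=1}^T\big(1-\pi'(\sigma_t(v))\big)=e^{-w_2}.
\end{equation}
All factors are at least $1-e^{-\beta}$. A uniform error $o(1)$ in each round therefore changes such a product by a factor $k^{o(1)}$.

\paragraph{Step 2: the lower ends.}
In each round, every vertex picks a bin $c_t(v)$ uniformly and independently. For $0\le i\le j_1$, put
\[
A_i(t,c)=\{v:c_t(v)=c,\ \sigma_t(v)\le l_i\}.
\]
For a non-edge $\{x,y\}$, write $x\to y$ in round $t$ if $c_t(x)\ne c_t(y)$ and some $A_i(t,c_t(x))$ contains $x$ and no neighbour of $y$. Let $R=\lceil8/\eps\rceil$. Call the non-edge \emph{weak} if there are fewer than $R$ rounds in which $x\to y$ or $y\to x$.

We claim that for every fixed $u$ and all distinct non-edges $\{x_1,y\},\dots,\{x_u,y\}$,
\begin{equation}\label{eq:weak}
\PP(\text{all $u$ of them are weak})\le k^{o(1)}e^{-2uw_1}.
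\end{equation}
Fix a round and condition on the bins of $y,x_1,\dots,x_u$. These are distinct with probability $1-o(1)$. Each of the events $x_i\to y$ and $y\to x_i$ is then either impossible, when the relevant value of $\pi$ is $0$, or forbids a set of vertex--bin pairs. This set has size $(a+o(1))W$, where $e^{-a}$ is the relevant value of $\pi$.

The forbidden sets of two different events overlap in $o(W)$ pairs. Indeed, they either involve different bins or overlap only in common neighbours of two of the $x_i$. Each vertex is barred from $O(1)$ bins. The probability that all events of a given subfamily occur is therefore the product of their values of $\pi$, up to $o(1)$. By inclusion--exclusion, none of the $2u$ events occurs with probability
\[
\prod_{i=1}^u\big(1-\pi(\sigma_t(x_i))\big)\big(1-\pi(\sigma_t(y))\big)+o(1).
\]
If all $u$ pairs are weak, then none of these events occurs outside some set of at most $uR$ rounds. There are $k^{o(1)}$ such sets, and the rounds are independent. Hence~\eqref{eq:product} gives~\eqref{eq:weak}.

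\paragraph{Step 3: fixing the lower ends.}
Call $v$ \emph{eligible} for $(t,c)$ if $A_{j_1}(t,c)$ contains neither $v$ nor a neighbour of $v$. Let $\theta=e^{-a_{j_1}}$. With high probability, the following all hold.
\begin{enumerate}
\item[(a)] There are at most $k^{2+\eps/2}e^{-2w_1}$ weak pairs.
\item[(b)] Every vertex lies in fewer than $g=\lceil k^{1/2-\eps/4}\rceil$ weak pairs.
\item[(c)] In every round, every vertex is eligible for $(\theta+o(1))W$ bins.
\item[(d)] For all $y$, $t$, $c$ and $\sigma$, at most $(\theta+o(1))kp/L$ neighbours of $y$ have slot $\sigma$ in round $t$ and are eligible for $(t,c)$.
\end{enumerate}
Part (a) follows from~\eqref{eq:weak} with $u=1$ and Markov's inequality. A given vertex violates (b) with probability at most
\[
\binom ku\binom gu^{-1}k^{o(1)}e^{-2uw_1}\le k^{-u\eps/4+o(1)},
\]
and we take $u=R$. The count in (c) has mean $(\theta+o(1))W$. It depends on $O(W)$ independent choices, each of which changes it by at most $1$, so the bounded differences inequality applies.

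For (d), consider the neighbours $z$ of $y$ with slot $\sigma$. If $z$ is eligible, then $A_{j_1}(t,c)$ misses $\Gamma(z)\setminus\{y\}$. These events have probability $\theta+o(1)$, and they form a read-$6kp^2$ family by Lemma~\ref{lem:graph}(iii). Lemma~\ref{lem:read}(iii) with $\zeta=1/\log k$ bounds the failure probability by $\exp(-\Omega(\log^2k))$, since $p\le(\log k)^{-4}$. A union bound gives (d).

From now on, fix an outcome of Step 2 that satisfies (a)--(d).

\paragraph{Step 4: the upper ends and the coordinates.}
In each round, every vertex independently picks a second bin $c'_t(v)$, uniformly among the bins for which it is eligible. For $0\le i\le j_2$, put
\[
B_i(t,c)=\{v:c'_t(v)=c,\ \sigma_t(v)\le l'_i\}.
\]
Fix $(t,c)$ and omit it from the notation. By eligibility, $A=A_{j_1}$ and $B=B_{j_2}$ form a hole. Call a vertex \emph{low} if it lies in $A$, or if it lies outside $B$ and forms a weak pair with a member of $B$. Call all other vertices \emph{high}. Define the coordinate
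\[
f(v)=\begin{cases}
(i-1)\gamma&\text{if }v\in A_i\setminus A_{i-1},\\
(j-i)\gamma&\text{if $v\notin A$ is low and $i\le j_2$ is maximal with }\Gamma(v)\cap B_i=\emptyset,\\
1+i\gamma&\text{if $v\notin B$ is high and $i\le j_1$ is maximal with }\Gamma(v)\cap A_i=\emptyset,\\
1+(j-i+1)\gamma&\text{if }v\in B_i\setminus B_{i-1}.
\end{cases}
\]
Low vertices take values in $[0,j\gamma]$ and high vertices in $[1,1+j\gamma]$. As $j\gamma\le1$, only an edge from a low vertex $x$ to a high vertex $y$ could be stretched beyond $1$. There are three cases, since no edge joins $A$ to $B$.
\begin{itemize}
\item If $x\in A_i\setminus A_{i-1}$ and $y\notin B$, then $f(y)\le1+(i-1)\gamma=1+f(x)$.
\item If $y\in B_i\setminus B_{i-1}$ and $x\notin A$, then $f(x)\ge(j-i+1)\gamma=f(y)-1$.
\item If $x\notin A$ and $y\notin B$, then $f(y)\le1+j_1\gamma\le1+(j-j_2)\gamma\le1+f(x)$.
\end{itemize}
So $f$ changes by at most $1$ along every edge. The definition also gives $|f(x)-f(y)|\ge1+\gamma$ in each of the following situations:
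\begin{align}
&x\in A_i,\quad y\text{ is high},\quad\Gamma(y)\cap A_i=\emptyset;\label{eq:sepA}\\
&x\in B_i,\quad y\text{ is low},\quad\Gamma(y)\cap B_i=\emptyset.\label{eq:sepB}
\end{align}

\paragraph{Step 5: counting unseparated pairs.}
First let $\{x,y\}$ be a non-edge that is not weak. If $x\to y$ in round $t$, then~\eqref{eq:sepA} holds in the coordinate $(t,c_t(x))$, unless a weak partner of $y$ picks $c_t(x)$ as its second bin. By (b) and (c), this has probability $O(g/W)\le k^{-\eps/4}$. The pair has at least $R$ such chances, in independent rounds. It remains unseparated with probability at most $k^{-2}$.

Now let $\{x,y\}$ be weak. Write $x\Rightarrow y$ in round $t$ if $c'_t(x)\ne c'_t(y)$ and some $B_i(t,c'_t(x))$ contains $x$ and no neighbour of $y$. In that case $y$ is low in this coordinate, and~\eqref{eq:sepB} holds.

Condition on $c_t'(x)$ and $c_t'(y)$. With probability $1-o(1)$ these bins differ, and no common neighbour of $x$ and $y$ picks either of them. Suppose that $l'_{i-1}<\sigma_t(x)\le l'_i$. The vertices of $\Gamma(y)\setminus\Gamma(x)$ with slot at most $l'_i$ pick $c_t'(x)$ independently, each with probability $O(1/W)$. By (c) and (d), these probabilities sum to at most
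\[
\frac{l'_i\,(\theta+o(1))\,kp/L}{(\theta-o(1))\,W}=b_i+o(1).
\]
So none of them picks that bin with probability at least $\pi'(\sigma_t(x))-o(1)$. The same estimate holds with $x$ and $y$ exchanged, and it involves a disjoint set of vertices. Hence the probability that neither $x\Rightarrow y$ nor $y\Rightarrow x$ holds in round $t$ is at most
\[
\big(1-\pi'(\sigma_t(x))\big)\big(1-\pi'(\sigma_t(y))\big)+o(1).
\]
By~\eqref{eq:product}, the pair remains unseparated with probability at most $k^{o(1)}e^{-2w_2}$.

By (a), the expected number of unseparated non-edges is at most
\[
1+k^{2+\eps/2+o(1)}e^{-2(w_1+w_2)}\le1+k^{1-\eps/2+o(1)},
\]
which is less than $k$ for large $k$. Some outcome of Step 4 therefore gives the required map.\qed

\end{document}
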